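# On Logarithmic Regret for Privacy-Preserving Online Exp-Concave Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Exp-concave losses, which include the logistic loss and the loss of a portfolio, can be learned online with regret logarithmic in the number of rounds $T$. Under differential privacy, the best known general guarantees for these losses grow like $\sqrt T$. We show that polylogarithmic regret is attainable. For every fixed sequence of exp-concave losses in $d$ dimensions, bounded or not, an $\epsilon$-differentially private forecaster has expected regret $\tilde O(d^2/\epsilon)$. For smooth generalized linear losses an efficient forecaster attains $\tilde O(d/\epsilon)$, which is optimal up to logarithmic factors. For log loss with $N$ arbitrary models, the optimal regret is $\log^3 N/\epsilon$ up to powers of $\log T$. The forecasters are stacks of exponential family posteriors, each released through noisy sufficient statistics. As an application, we obtain a private universal portfolio with polylogarithmic regret and polynomial running time.

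## 1 INTRODUCTION

Bayesian averaging is a very effective way to predict a sequence. Under log loss it trails the best of $N$ models by at most $\log N$ (Vovk, 1990). It trails the best constantly rebalanced portfolio of $d$ assets by $O(d\log T)$ (Cover, 1991), and the same rate holds for all exp-concave losses (Hazan et al., 2007). When each round carries one person's data, we would like to keep these rates while protecting the individual records.

Private polylogarithmic regret is known for quadratic losses (Jain et al., 2012), for strongly convex losses (Smith and Thakurta, 2013), and when some comparator has zero loss (Asi et al., 2023). Logistic regression and portfolio selection meet none of these conditions. For them one must use bounds for general convex losses, which are of order at least $\sqrt T$ (Kairouz et al., 2021; Asi et al., 2024). The small-loss bound $\tilde O(\sqrt{L^\star})$ of Li and Ye (2026) has the same order when the best total loss $L^\star$ is linear in $T$, as it is for noisy data. Khodak et al. (2023, Appendix E.2) met this gap when learning priors privately. They noted that their losses are exp-concave, that they knew of no private method exploiting this, and that data-dependent adaptivity seemed necessary to do so. To our knowledge the problem has remained open.

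Our solution starts from Foulds et al. (2016). They showed that perturbing the sufficient statistics of an exponential family has important advantages over sampling a tempered posterior: the whole posterior is released, it is not flattened, and it can be reused at no further cost. They also remarked that the noise acts as a random prior. A change of prior costs a Bayesian forecaster only once, however long the sequence. General exp-concave losses have no sufficient statistics of fixed dimension. However, the task of *improving slightly on a given forecaster* can be handed to an exponential family, and a small number of such improvements is enough. We make the following contributions:

- We give a private forecaster with polylogarithmic regret for all exp-concave losses (Theorem 1).
- We obtain the optimal dependence on $d$ and $\epsilon$, efficiently, for generalized linear losses (Theorem 2).
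- We determine the private minimax regret of finite model averaging, up to powers of $\log T$ (Theorem 3).
- We give an efficient private universal portfolio that makes no assumption on the returns (Theorem 4).

## 2 BACKGROUND

This section fixes the setting and recalls known tools. New material starts in Section 3.

### 2.1 PRIVATE ONLINE PREDICTION

In round $t=1,\dots,T$ a forecaster publishes a point $x_t$ of a compact convex set $K\subset\mathbb R^d$. It then receives a record, which is a loss function $f_t$. Its regret against $u\in K$ is
$$\mathrm{Reg}(x)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big).$$
A loss $f:K\to(-\infty,\infty]$ is *$\beta$-exp-concave* if $e^{-\beta f}$ is concave and not identically zero. The sequence of records is arbitrary but fixed in advance, so the adversary is oblivious.

A forecaster is *$\epsilon$-differentially private* ($\epsilon$-DP) if replacing one record changes the probability of any event concerning $(x_1,\dots,x_T)$ by a factor of at most $e^\epsilon$. Privacy costs add under adaptive composition and are not increased by post-processing. Replacing $k$ records changes probabilities by a factor of at most $e^{k\epsilon}$, which is called group privacy (Dwork and Roth, 2014).

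Throughout, $T\ge2$, $0<\epsilon\le1$ and $\ell=\lceil\log_2(T+1)\rceil$. The notation $\tilde O$ hides powers of $\log(dT)$.

### 2.2 NOISY STATISTICS AS A RANDOM PRIOR

Foulds et al. (2016), and independently Zhang et al. (2016) for beta-Bernoulli models, add Laplace noise to a sum of sufficient statistics. We need all of the running sums $S_{1:t}=S_1+\dots+S_t$.

Suppose that replacing a record changes one term $S_t$ by at most $\Delta$ in some norm. We say that a noise density $\nu$ has *scale $b$* if $\nu(z+v)\ge e^{-\|v\|/b}\nu(z)$ for all $z,v$. The tree mechanism (Dwork et al., 2010; Chan et al., 2011) adds independent noise of scale $b=\Delta\ell/\epsilon_0$ to the sum over each dyadic block of rounds. It forms an estimate $\hat S_t$ from the blocks in the binary expansion of $t$. Following Agarwal and Singh (2017), we add fresh draws so that every $\hat S_t$, including $\hat S_0$, contains exactly $\ell$ noise terms.

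**Lemma 1.** *The sequence $(\hat S_t)$ is $\epsilon_0$-DP. Let $Z$ be a sum of $\ell$ independent noise draws. For fixed statistics and fixed bounded measurable functions $h_t$,*
$$E\sum_t h_t(\hat S_{t-1})=E\sum_t h_t(S_{1:t-1}+Z).$$

The first claim holds because each round lies in at most $\ell$ blocks. The second holds term by term, and Agarwal and Singh used it for linear losses. For an exponential family it says that the private forecaster has the same expected loss as a non-private one whose prior was perturbed once, by $Z$.

## 3 STACKING PRIVATE POSTERIORS: GAUSSIAN AND BERNOULLI

Lemma 1 requires statistics that do not depend on the noise. This prevents us from applying it to the online Newton step, whose gradients are evaluated at its own noisy iterates. We avoid the feedback by computing each forecaster's statistics from the predictions of a different forecaster.

A *layer* is an online algorithm that receives a suggestion $y_t$, outputs $x_t$, and then sees record $t$. We stack layers so that each one's output is the next one's suggestion, as in online boosting (Beygelzimer et al., 2015). All remaining proofs are in the supplementary material.

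**Lemma 2.** *Let $\alpha\in(0,1]$, $R,M\ge0$ and $J=\lceil\ell/\alpha\rceil$, and fix a comparator. Suppose that for every fixed sequence $y$ a layer is $(\epsilon/J)$-DP and satisfies, on all data,*
$$E\,\mathrm{Reg}(x)\le(1-\alpha)\,\mathrm{Reg}(y)+\alpha R.\tag{1}$$
*Stack $J$ independent copies on a data-independent sequence with regret at most $MT$. The resulting forecaster is $\epsilon$-DP and has expected regret at most $R+M$.*

### 3.1 THE GAUSSIAN LAYER

The first layer replaces each loss by a quadratic fitted at $y_t$. Quadratic losses correspond to a Gaussian posterior, truncated to $K$. The layer privatizes the statistics of this posterior and moves from $y_t$ a fraction $\alpha$ of the way to its mode. The mode has the following guarantee.

**Lemma 3.** *Let $K$ lie in the unit ball of $\mathbb R^d$, and let $0<\mu\le\Gamma$ and $\epsilon_0\le1$. Consider losses*
$$q_t(z)=\tfrac\mu2\langle a_t,z\rangle^2+c_t\langle a_t,z\rangle,\qquad \|a_t\|_2\le1,\quad|c_t|\le\Gamma .$$
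*There is an $\epsilon_0$-DP forecaster with expected regret*
$$O\Big(\frac{\Gamma^2}{\mu}\,d\log T+\frac{\Gamma(d+\log T)\log^2T}{\epsilon_0}\Big).$$
*In each round it draws $O(\ell)$ Gaussian matrices and minimizes at most one convex quadratic over $K$.*

### 3.2 THE BERNOULLI LAYER

The second layer needs no smoothness. Let $\pi$ be a prior on a space $\Theta$ of models, and let record $t$ be a measurable likelihood $p_t:\Theta\to[e^{-B},1]$. A forecast is now a distribution $x_t$ on $\Theta$, and we write $x_t(p_t)=\int p_t\,dx_t$. We fix $H\ge1$ and compare with any distribution $Q$ satisfying $KL(Q\|\pi)\le H$:
$$\mathrm{Reg}(x)=\sum_t\Big(\int\log p_t\,dQ-\log x_t(p_t)\Big).$$

The layer nominates a model $\vartheta$ and maintains a posterior over the two hypotheses "$\vartheta$" and "$y$". This is a Bernoulli family whose sufficient statistic is the log-likelihood ratio. The difficulty is to nominate a model while it is still gaining on $y$, since a model that has already gained may never gain again. We do this by sampling from the *increments* of a smoothed running maximum.

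Given increasing numbers $1=\Lambda_\sigma<\Lambda_{\sigma+1}<\dots<\Lambda_T$, a *clock* rings after round $t>\sigma$ with probability $1-\Lambda_{t-1}/\Lambda_t$, unless it has already rung. Its ringing time $\tau$, which may be infinite, satisfies
$$Pr(\tau>t)=\frac1{\Lambda_t},\qquad Pr(\tau=t)=\frac{\Lambda_t-\Lambda_{t-1}}{\Lambda_{t-1}\Lambda_t}.\tag{2}$$
Clocks are relatives of the sparse vector technique, which Asi et al. (2023) use to trigger switches, and of the random stopping rule of Liu and Talwar (2019).

For $\epsilon_0\le1$, set
$$\kappa=\frac{\epsilon_0}{8B},\qquad\zeta=1+\frac{2B\ell^{3/2}}{\epsilon_0},\qquad s=2^{19}\zeta .$$
The layer runs in consecutive phases, each with fresh randomness. For a phase that starts after round $\sigma<T$, define for $t\ge\sigma$
$$A_t(\theta)=\sum_{i=\sigma+1}^t\log\frac{p_i(\theta)}{y_i(p_i)},\qquad V_t(\theta)=\Big(\sum_{i=\sigma}^te^{\kappa A_i(\theta)}\Big)^{1/(\kappa s)},\qquad\Lambda_t=\int V_t\,d\pi .$$

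1. A *closing clock* runs on $(\Lambda_t)$ and rings at $\tau_c$. The phase ends after round $t_1=\min(\tau_c,T)$.
2. An independent *nominating clock* runs on $(\Lambda_t)$ and rings at $\tau$. The layer then draws $\vartheta$ with $\pi$-density proportional to $V_\tau-V_{\tau-1}$.
3. Put $X_t=A_t(\vartheta)-A_\tau(\vartheta)$ for $t\ge\tau$. An *exit clock* runs on $U_t=1+\sum_{i=\tau+1}^te^{\kappa(X_i-s/2)}$ and rings at $\tau_e$. Put $t_2=\min(\tau_e,t_1)$.
4. The tree mechanism, with Laplace noise of scale $2B\ell/\epsilon_0$, releases estimates $\hat X_t$ for $t\ge\tau$. For $\tau<t\le t_2$ the layer outputs
$$x_t=(1-\omega_t)y_t+\omega_t\delta_\vartheta,\qquad\omega_t=\frac{e^{\hat X_{t-1}}}{1+e^{\hat X_{t-1}}}.$$
In all other rounds it outputs $y_t$.

**Lemma 4.** *This layer is $4\epsilon_0$-DP and satisfies (1) with $\alpha=2^{-21}/H$ and $R=48\zeta/\alpha$.*

We apply Lemma 2 with $\epsilon_0=\epsilon/(4J)$, starting from the constant forecast $\pi$, for which $M=B$. Since $J=O(H\log T)$, we obtain a private counterpart of the Bayesian mixture bound.

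**Corollary 5.** *There is an $\epsilon$-DP forecaster whose expected regret against every $Q$ with $KL(Q\|\pi)\le H$ is $O\big(H+BH^2\log^{5/2}T/\epsilon\big)$.*

### 3.3 THEORETICAL RESULTS

Our main result makes no Lipschitz, smoothness or boundedness assumption.

**Theorem 1.** *For every compact convex $K\subset\mathbb R^d$ and $\beta>0$, there is an $\epsilon$-DP forecaster whose expected regret on every sequence of $\beta$-exp-concave losses, against every $u\in K$, is*
$$O\Big(\frac{d^2\log(dT)\log^{9/2}T}{\beta\epsilon}\Big).$$

Where the Gaussian layer applies, it is sharper and efficient. The next theorem covers logistic regression on a bounded domain. Its first term is the usual non-private bound.

**Theorem 2.** *Let $K$ lie in the unit ball. Let $f_t(x)=\psi_t(\langle a_t,x\rangle)$, where $\|a_t\|_2\le1$, and where $|\psi_t'|\le G$ and $0<\mu\le\psi_t''\le L$ on $[-1,1]$. There is an $\epsilon$-DP forecaster that solves at most $\lceil\ell L/\mu\rceil$ convex quadratic programs over $K$ per round and has expected regret*
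$$O\Big(\frac{G^2}{\mu}\,d\log T+\frac{GL}{\mu}\cdot\frac{(d+\log T)\log^3T}{\epsilon}\Big).$$
*Conversely, let $K$ be the unit ball, with $G=2$, $\mu=L=1$, $d\ge16$ and $T\ge d/\epsilon$. Then every $\epsilon$-DP forecaster has worst-case expected regret $\Omega(d/\epsilon)$.*

For unstructured model classes, the quadratic dependence on $H$ in Corollary 5 is necessary.

**Theorem 3.** *Let $|\Theta|=N$ be sufficiently large, let $T\ge\log^2N/\epsilon$, and measure regret against the best model. For likelihoods in $[e^{-B},1]$, every $\epsilon$-DP forecaster has worst-case expected regret $\Omega(\min(B,\log N)\log^2N/\epsilon)$. For arbitrary positive likelihoods, the minimax expected regret is*
$$\Omega\Big(\frac{\log^3N}{\epsilon}\Big)\quad\text{and}\quad O\Big(\frac{\log^2N\,\log(NT)\,\log^{5/2}T}{\epsilon}\Big).$$

This should be compared with the regret $\log N$ of non-private Bayesian averaging.

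**Remark 1.** It matters that the layer releases posterior weights. A forecaster that outputs one sampled model faces the linear experts problem, where regret of order $\sqrt T$ is unavoidable even without privacy (Cesa-Bianchi and Lugosi, 2006). The advantage of a full posterior over one sample, a constant factor in the efficiency analysis of Foulds et al., is here a difference in rate.

## 4 CASE STUDY: UNIVERSAL PORTFOLIOS

In Cover's problem, $K$ is the simplex on $d\ge2$ assets and $f_t(x)=-\log\langle r_t,x\rangle$ for a nonzero vector $r_t\in[0,\infty)^d$. The same loss arises in learning the weights of a mixture model, and it is the finite-dimensional form of the loss discussed by Khodak et al. (2023).

These losses are 1-exp-concave, so Theorem 1 gives regret $\tilde O(d^2/\epsilon)$. That forecaster integrates over the simplex, and we make no claim about its running time. Theorem 2 does not apply, because the gradients are unbounded. We can nevertheless use the Gaussian layer by giving each asset one truncated coordinate for each dyadic scale of its relative return.

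**Theorem 4.** *For arbitrary returns there is an $\epsilon$-DP portfolio with expected regret $\tilde O(d^3/\epsilon)$. In each round it solves $\tilde O(d)$ convex quadratic programs, each with $\tilde O(d)$ variables and linear constraints.*

Table 1 collects the guarantees.

| Losses | Layer | Non-private regret | Private regret |
|---|---|---|---|
| Exp-concave | Bernoulli | $O(d\log T)$ | $\tilde O(d^2/\epsilon)$ |
| Generalized linear | Gaussian | $O(d\log T)$ | $\tilde\Theta(d/\epsilon)$, efficient |
| Portfolio | Gaussian | $O(d\log T)$ | $\tilde O(d^3/\epsilon)$, efficient |
| Log loss, $N$ models | Bernoulli | $\log N$ | $\tilde\Theta(\log^3N/\epsilon)$ |

Table 1: Regret bounds, with the curvature and Lipschitz parameters held constant.

## 5 CONCLUSION

The fast rates of exp-concave online learning survive pure differential privacy, up to powers of $\log T$ and factors polynomial in $d$ and $1/\epsilon$. Noise on sufficient statistics is paid for once, as a change of prior, and stacking extends this benefit to losses that have no such statistics. Our bounds hold in expectation against oblivious adversaries, and the constants in the Bernoulli layer are far too large for practical use. One question remains in Theorem 1: where between $d$ and $d^2$ does the true dependence on dimension lie?

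## References

Agarwal, N. and Singh, K. (2017). The price of differential privacy for online learning. *ICML*.

Asi, H., Feldman, V., Koren, T., and Talwar, K. (2023). Near-optimal algorithms for private online optimization in the realizable regime. *ICML*.

Asi, H., Koren, T., Liu, D., and Talwar, K. (2024). Private online learning via lazy algorithms. *NeurIPS*.

Beygelzimer, A., Hazan, E., Kale, S., and Luo, H. (2015). Online gradient boosting. *NeurIPS*.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning*, 35.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chan, T.-H. H., Shi, E., and Song, D. (2011). Private and continual release of statistics. *ACM TISSEC*, 14.

Cover, T. (1991). Universal portfolios. *Mathematical Finance*, 1.

Davidson, K. and Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 1.

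Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. (2010). Differential privacy under continual observation. *STOC*.

Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9.

Foulds, J., Geumlek, J., Welling, M., and Chaudhuri, K. (2016). On the theory and practice of privacy-preserving Bayesian data analysis. *UAI*.

Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69.

Jain, P., Kothari, P., and Thakurta, A. (2012). Differentially private online learning. *COLT*.

Jiang, W., Xie, C., and Zhang, Z. (2016). Wishart mechanism for differentially private principal components analysis. *AAAI*.

Kairouz, P., McMahan, B., Song, S., Thakkar, O., Thakurta, A., and Xu, Z. (2021). Practical and private (deep) learning without sampling or shuffling. *ICML*.

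Khodak, M., Amin, K., Dick, T., and Vassilvitskii, S. (2023). Learning-augmented private algorithms for multiple quantile release. *ICML*. arXiv:2210.11222.

Li, B. and Ye, P. (2026). Private online prediction from experts with small losses. *NeurIPS*. arXiv:2610.29575.

Liu, J. and Talwar, K. (2019). Private selection from private candidates. *STOC*.

Smith, A. and Thakurta, A. (2013). (Nearly) optimal algorithms for private online learning in full-information and bandit settings. *NeurIPS*.

Vovk, V. (1990). Aggregating strategies. *COLT*.

Zhang, Z., Rubinstein, B., and Dimitrakakis, C. (2016). On the differential privacy of Bayesian inference. *AAAI*.

---

# Supplementary Material

## A PROOFS FOR THE LAYERS

### A.1 PROOF OF LEMMA 2

The data are fixed, and no layer affects those below it. The stack therefore has the same law as if each layer processed the whole sequence before the next one began. Adaptive composition gives $\epsilon$-DP.

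Each layer's randomness is independent of its suggestions, so (1) applies conditionally on them. By induction the expected regret is at most $(1-\alpha)^JMT+R$. Finally, $(1-\alpha)^J\le e^{-\ell}\le1/T$. $\Box$

### A.2 PROOF OF LEMMA 3

Let $n=d+1$ and $\bar z=(z,1)$. Then $q_t(z)=\frac12\bar z^\top S_t\bar z$ for the statistic
$$S_t=\begin{pmatrix}\mu a_ta_t^\top&c_ta_t\\c_ta_t^\top&0\end{pmatrix}.$$
Its nuclear norm is at most $3\Gamma$, so we take $\Delta=6\Gamma$ and $b=6\Gamma\ell/\epsilon_0$.

**The noise.** Let $\Xi$ be an $n\times(n+1)$ standard Gaussian matrix. The Wishart matrix $W=\frac b2\Xi\Xi^\top$ has density proportional to $e^{-\operatorname{tr}W/b}$ on the positive semidefinite cone. Jiang et al. (2016) considered this one-sided noise. We use the difference of two independent copies, just as a Laplace variable is a difference of two exponentials.

For $P\succeq0$, the Wishart density at $W+P$ is at least $e^{-\operatorname{tr}P/b}$ times its value at $W$. The density $\nu$ of the difference inherits this inequality by convolution. It is also symmetric, so $\nu(Z\pm P)\ge e^{-\operatorname{tr}P/b}\nu(Z)$. Splitting a symmetric matrix into its positive and negative parts shows that $\nu$ has scale $b$ in the nuclear norm.

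We have $Pr(\|\Xi\|_{op}>2\sqrt{n+1}+v)\le e^{-v^2/2}$ for $v\ge0$ (Davidson and Szarek, 2001). By a union bound over $2\ell$ Wishart matrices, the total noise $Z$ in Lemma 1 satisfies
$$\|Z\|_{op}\le\lambda:=\ell b\big(4(n+1)+2\log(2\ell T)\big)$$
with probability at least $1-1/T$. Note that $\lambda\ge\mu$.

**The forecaster.** Let $z_t$ minimize $\frac12\bar z^\top\hat S_{t-1}\bar z+\lambda\|z\|^2$ over $K$ if this quadratic has a positive definite Hessian. Otherwise let $z_t$ be a fixed point of $K$. By Lemma 1 this is $\epsilon_0$-DP, and we may compute the expected regret with $\hat S_{t-1}$ replaced by $S_{1:t-1}+Z$. Each $q_t$ is $2\Gamma$-Lipschitz on $K$, so the event $\|Z\|_{op}>\lambda$ contributes at most $4\Gamma$.

Outside that event, $F_0(z)=\frac12\bar z^\top Z\bar z+\lambda\|z\|^2$ takes values in $[-\lambda,2\lambda]$ on $K$. The function $F_t=F_0+q_1+\dots+q_t$ is minimized over $K$ at $z_{t+1}$, and its Hessian is at least $C_t=\lambda I+\mu\sum_{i\le t}a_ia_i^\top$. We now use the standard argument of Hazan et al. (2007). Telescoping, together with $F_T(z_{T+1})\le F_T(u)$, gives
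$$\sum_t\big(q_t(z_t)-q_t(u)\big)\le3\lambda+\sum_t\big(F_t(z_t)-F_t(z_{t+1})\big).$$
Put $v_t=z_{t+1}-z_t$. Optimality of $z_t$ gives $\langle\nabla F_{t-1}(z_t),v_t\rangle\ge0$, and hence
$$F_t(z_t)-F_t(z_{t+1})\le-\langle\nabla q_t(z_t),v_t\rangle-\tfrac12v_t^\top C_tv_t\le2\Gamma^2a_t^\top C_t^{-1}a_t .$$
Moreover, $\mu a_t^\top C_t^{-1}a_t=1-\det C_{t-1}/\det C_t\le\log(\det C_t/\det C_{t-1})$, and these logarithms sum to at most $d\log(1+T)$. The expected regret is thus at most $4\Gamma+3\lambda+(2\Gamma^2/\mu)d\log(1+T)$. $\Box$

### A.3 PROOF OF LEMMA 4

Fix $y$. Each increment of $A_t(\theta)$ lies in $[-B,B]$, and $\kappa s\ge16\ell$. Write $M_t(\theta)=\max_{\sigma\le i\le t}A_i(\theta)$. Then
$$e^{M_t/s}\le V_t\le2e^{M_t/s},\qquad V_t\le2V_{t-1}.\tag{3}$$
The first upper bound uses $(T+1)^{1/\ell}\le2$. The second holds because the sum defining $V_t$ grows by a factor of at most $1+e^{\kappa B}\le3$ per round, and $1/(\kappa s)\le1/2$.

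**Step 1: Privacy.** First let the four mechanisms of one phase run until round $T$. Replacing a record changes each $e^{\kappa A_i(\theta)}$, and hence each $\Lambda_t$, by a factor of at most $e^{2\kappa B}$. With $\eta=1/(\kappa s)\in(0,1)$,
$$V_t-V_{t-1}=\eta\int_0^1e^{\kappa A_t}\Big(\sum_{i=\sigma}^{t-1}e^{\kappa A_i}+ve^{\kappa A_t}\Big)^{\eta-1}dv,$$
and this changes by a factor of at most $e^{4\kappa B}$. By (2), the density of $(\tau,\vartheta)$ at $(t,\theta)$, relative to counting measure times $\pi$, is
$$\frac{V_t(\theta)-V_{t-1}(\theta)}{\Lambda_{t-1}\Lambda_t}.\tag{4}$$
Both this density and $Pr(\tau=\infty)=1/\Lambda_T$ change by a factor of at most $e^{8\kappa B}=e^{\epsilon_0}$. So the nomination is $\epsilon_0$-DP. The same holds for $\tau_c$, which has the law of $\tau$.

Given $(\tau,\vartheta)$, the exit probabilities $e^{\kappa(X_t-s/2)}/(U_{t-1}U_t)$ and $1/U_T$ change by a factor of at most $e^{6\kappa B}$. The tree is $\epsilon_0$-DP by Lemma 1 with $\Delta=2B$. The four outputs are therefore jointly $4\epsilon_0$-DP. So is the part of them produced by the end of the phase, which we call the phase's transcript.

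The density of the layer's full transcript is the product of the densities of the phase transcripts, given their starting rounds. Each factor depends only on the records inside its phase. Replacing a record thus affects one factor, and the layer is $4\epsilon_0$-DP.

**Step 2: Large regret forces many phases.** Fix the data, and let $n$ be the number of phases. Expectations about a single phase are conditional on its start $\sigma$. By (3) and Jensen's inequality,
$$\int A_{t_1}\,dQ\le s\int\log V_{t_1}\,dQ\le s\big(KL(Q\|\pi)+\log\Lambda_{t_1}\big).$$
For $v\ge1$, the event $\Lambda_{t_1-1}>v$ requires the closing clock to stay silent through the first round at which $\Lambda_t>v$. By (2) it has probability at most $1/v$. Hence $E\log\Lambda_{t_1-1}\le1$, and $E\log\Lambda_{t_1}\le2$ by (3).

The quantities $\int A_{t_1}dQ$ sum over the phases to $\mathrm{Reg}(y)$. Therefore
$$\mathrm{Reg}(y)\le s(H+2)\,E[n]\le4sH\,E[n].\tag{5}$$

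**Step 3: The gain of the two-point posterior.** Define the gain in round $t$ to be $\log(x_t(p_t)/y_t(p_t))$. The total gain is $\mathrm{Reg}(y)-\mathrm{Reg}(x)$. For $\tau<t\le t_2$ the gain equals
$$\log\big(1+e^{\hat X_{t-1}+X_t-X_{t-1}}\big)-\log\big(1+e^{\hat X_{t-1}}\big),$$
and in other rounds it is zero.

Condition on the clocks and on $\vartheta$, and suppose that $\tau<t_2$. None of these depends on the tree's noise. By Lemma 1 the expected gain of the phase telescopes to $\phi(X_{t_2})-\phi(0)$, where $\phi(v)=E\log(1+e^{v+Z})$.

Jensen's inequality gives $\phi(v)\ge\max(v,0)$. The variable $Z$ is symmetric with variance $2\ell(2B\ell/\epsilon_0)^2$, so $\phi(0)\le\log2+\frac12E|Z|\le\zeta$. The conditional expected gain is thus at least
$$\max(X_{t_2},0)-\zeta.\tag{6}$$

**Step 4: The nominee keeps gaining with constant probability.** Call a phase *live* if $\Lambda_T\ge24$. This property is determined by $\sigma$. In a live phase let $t^*$ be the first round with $\Lambda_{t^*}\ge24$, so that $\Lambda_{t^*}\le48$. Call a pair $(t,\theta)$ *early* if $\sigma<t\le t^*$ and $V_t(\theta)\le V_{t^*}(\theta)/6$.

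For each $\theta$ the early times form an initial segment. Let $t_0<t^*$ be the last of them, with $t_0=\sigma$ if there are none. Then $V_{t_0}(\theta)\ge V_{t_0+1}(\theta)/2\ge V_{t^*}(\theta)/12$. The numerators of (4) at early times therefore sum to $V_{t_0}(\theta)-1\ge V_{t^*}(\theta)/12-1$. Integrating over $\theta$ gives
$$Pr\big((\tau,\vartheta)\text{ is early}\big)\ge\frac{\Lambda_{t^*}/12-1}{\Lambda_{t^*}^2}\ge\frac1{24\Lambda_{t^*}}\ge\frac1{1152}.$$

If $(\tau,\vartheta)$ is early, then (3) gives $M_{t^*}(\vartheta)\ge M_\tau(\vartheta)+s\log3$. Hence $X_{t'}\ge s$ for some $t'\in(\tau,t^*]$. By (2), the exit clock fails to ring by $t'$ with probability at most $e^{-\kappa s/2}$. It rings at a round with $X_t<s/4$ with probability at most $Te^{-\kappa s/4}$. These two probabilities sum to at most $(T+1)e^{-4\ell}\le1/2$.

Independently of all this, $\tau_c\ge t^*$ with probability $1/\Lambda_{t^*-1}\ge1/24$. So with probability at least $1/(1152\cdot2\cdot24)\ge2^{-16}$, we have $\tau<t_2=\tau_e$ and $X_{t_2}\ge s/4$. By (6), a live phase has expected gain at least $2^{-18}s-\zeta=\zeta$.

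**Step 5: Summing over phases.** A phase that is not live has expected gain at least $-\zeta$. With probability $1/\Lambda_T>1/24$ its closing clock never rings, and this can happen in at most one phase. The expected number of phases that are not live is therefore at most 24. Combining this with (5),
$$\mathrm{Reg}(y)-E\,\mathrm{Reg}(x)\ge\zeta\big(E[n]-48\big)\ge\frac{\zeta}{4sH}\mathrm{Reg}(y)-48\zeta .$$
Since $\zeta/(4sH)=2^{-21}/H$, this is (1). $\Box$

## B PROOFS OF THEORETICAL RESULTS

### B.1 PROOF OF THEOREM 1

Passing to the affine hull, assume that $K$ has nonempty interior and centroid $0$. We use the classical inclusion $-K\subset dK$. Put $\varphi_t=e^{-\beta f_t}$. For $x\in K$ we have $0=\frac1{d+1}x+\frac d{d+1}(-x/d)$, so concavity and nonnegativity give $\varphi_t(x)\le(d+1)\varphi_t(0)$. In particular $\varphi_t(0)>0$.

Let $\gamma=1/(T+1)$, and let $\pi$ be uniform on $\Theta=(1-\gamma)K$. On $\Theta$ we have $\varphi_t\ge\gamma\varphi_t(0)$. The likelihood $p_t=\varphi_t/((d+1)\varphi_t(0))$ depends only on record $t$, and it lies in $[e^{-B},1]$ for $B=\log((d+1)(T+1))$.

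Run the forecaster of Corollary 5 with $H=d\log(T+1)$, and publish the mean of each distribution that it outputs. This is $\epsilon$-DP. By concavity, the value of $\varphi_t$ at the mean is at least the average of $\varphi_t$.

For the comparator we use the shrinking argument of Blum and Kalai (1999). Given $u\in K$, let $Q$ be uniform on $(1-\gamma)^2u+\gamma\Theta\subset\Theta$. Then $KL(Q\|\pi)=H$, and $\varphi_t\ge(1-\gamma)^2\varphi_t(u)$ on the support of $Q$. Thus $\beta$ times the regret against $u$ is at most the log-loss regret against $Q$ plus $2T\log(1+1/T)\le2$. Corollary 5 completes the proof. $\Box$

### B.2 PROOF OF THEOREM 2

**Upper bound.** Since $\psi_t'$ increases by at least $2\mu$ on $[-1,1]$, we have $\mu\le G$. Given $y_t\in K$, define
$$q_t(z)=\psi_t'(\langle a_t,y_t\rangle)\,\langle a_t,z-y_t\rangle+\tfrac\mu2\langle a_t,z-y_t\rangle^2 .$$
Up to an additive constant, this has the form required by Lemma 3 with $\Gamma=2G$. For fixed $y$ it depends only on record $t$.

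Let $\alpha=\mu/L$. The layer obtains $z_t$ from Lemma 3 with $\epsilon_0=\epsilon/J$, and outputs $x_t=y_t+\alpha(z_t-y_t)$. Taylor's theorem gives
$$f_t(x_t)-f_t(y_t)\le\alpha q_t(z_t),\qquad q_t(u)\le f_t(u)-f_t(y_t).$$
Summing over $t$ gives (1), with $R$ equal to the bound in Lemma 3. Now apply Lemma 2, starting from a constant sequence, for which $M=2G$.

**Lower bound.** This is a standard packing argument. Take $\psi_t(v)=(v-1)^2/2$ and $m=\lfloor d/(16\epsilon)\rfloor$. Let $u$ be a uniformly random unit vector, with $a_t=u$ for $t\le m$ and $a_t=0$ afterwards. Write $\bar x$ for the average of $x_1,\dots,x_m$.

If the forecaster is instead run with every $a_t=0$, then $\bar x$ is independent of $u$. The spherical cap bound then gives $Pr(\langle u,\bar x\rangle\ge1/2)\le e^{-d/8}$. By group privacy, the probability on the true data is at most $e^{-d/16}\le1/e$. Outside this event the regret against $u$ is at least $m/8$ by convexity, and it is never negative. $\Box$

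### B.3 PROOF OF THEOREM 3

**Upper bound.** Rescale each $p_t$ to have maximum 1. Let $\pi$ be uniform and $\gamma=1/(T+1)$. Apply Corollary 5 to $\tilde p_t=(1-\gamma)p_t+\gamma\pi(p_t)$, with $B=\log(N(T+1))$ and $H=\log N$. When it outputs $x_t$, publish $(1-\gamma)x_t+\gamma\pi$, whose likelihood under $p_t$ is exactly $x_t(\tilde p_t)$. Since $\tilde p_t\ge(1-\gamma)p_t$, the substitution costs the comparator at most 1.

**Lower bound.** Put $k=\lfloor(\log_2N)/8\rfloor$, and assume that $k\ge30$. Put $n=\lfloor k/(20\epsilon)\rfloor$ and $B_0=\min(B,k\log2)$. Give the models independent depths $D(\theta)$ with $Pr(D(\theta)\ge i)=4^{-i}$ for $i=0,1,\dots$. Let $\Theta_i=\{D\ge i\}$ and $L_i=\{D=i\}$.

The data consist of stages $i=k+1,\dots,2k$, each lasting $n$ rounds. In stage $i$ the likelihood is 1 on $\Theta_i$ and $e^{-B_0}$ elsewhere. After these $kn\le T$ rounds it is identically 1.

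Consider a round $t$ of stage $i$. Given $\Theta_{k+1},\dots,\Theta_i$ and the forecaster's randomness, $x_t$ is determined, and each member of $\Theta_i$ lies in $\Theta_{i+1}$ with probability $1/4$. By Markov's inequality, $x_t(\Theta_{i+1})\le x_t(\Theta_i)/2$ with conditional probability at least $1/2$. Therefore
$$Pr\big(x_t(\Theta_i)\ge2^{-k}\big)\le2\,Pr\big(x_t(L_i)\ge2^{-k-1}\big).\tag{7}$$

Fix $j\le n$, and let $w_i$ be the forecast in the $j$th round of stage $i$. Let $Y$ count the stages with $w_i(L_i)\ge2^{-k-1}$. Suppose first that the forecaster is run on all-ones data, so that the $w_i$ are independent of the depths. A model has only one depth, and distinct models have independent depths. For any set $I$ of $m=\lceil k/8\rceil$ stages, it follows that
$$E\prod_{i\in I}w_i(L_i)\le4^{-(k+1)m}.$$
Markov's inequality and a union bound over $I$ give $Pr(Y\ge k/8)\le2^{k-k^2/8}$.

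The true data differ from the all-ones data in at most $kn$ records. Applying group privacy for each value of the depths, we find that on the true data
$$Pr(Y\ge k/8)\le e^{k^2/20}\,2^{k-k^2/8}\le1/16 .$$
Hence $E[Y]\le3k/16$. Summing (7) over $i$ and $j$, the expected number of stage rounds with $x_t(\Theta_i)<2^{-k}$ is at least $5kn/8$.

Each such round costs at least $-\log(2^{-k}+(1-2^{-k})e^{-B_0})$. As a function of $B_0$ this is concave, vanishes at 0, and is at least $(k-1)\log2$ at $k\log2$. It is therefore at least $0.9B_0$. All other rounds have nonnegative cost.

The best model has zero loss unless $\Theta_{2k}$ is empty. That event has probability at most $e^{-\sqrt N}$, and the loss is then at most $B_0kn$. The expected regret is thus at least $B_0kn/2\ge B_0k^2/(80\epsilon)$, and some fixed choice of depths attains this. For arbitrary likelihoods, take $B_0=k\log2$. $\Box$

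## C DETAILS OF THE PRIVATE PORTFOLIO

Here we prove Theorem 4. We restrict all portfolios to $K'=\{x\in K:x_i\ge1/(dT)\text{ for all }i\}$. Mixing the comparator with the uniform portfolio, at weight $1/T$, puts it in $K'$ at a cost of at most 2. Set
$$C=2+4\log(dT),\qquad\alpha=\frac1{2Cd},\qquad h(z)=(z-1)-\alpha(z-1)^2 .$$
We use three inequalities.

- (a) For $0<z\le Cd$ we have $h(z)\ge\log z$, because $z-1-\log z\ge(z-1)^2/(2\max(1,z))$.
- (b) For $C/2\le z\le Cd$ we have $h(z)\ge(z-1)/2\ge\log(dT)$.
- (c) For $z\ge0$ we have $\log(1+\alpha(z-1))\ge\alpha h(z)$, because $\log(1+v)\ge v-v^2$ when $v\ge-1/2$.

**Lifting.** Let $m=\lceil\log_2(dT)\rceil$, and define the polytope
$$\mathcal P=\{(u,v):u\in K',\ \ 0\le v_{ij}\le\min(2^ju_i,C)\text{ for }1\le i\le d,\ 0\le j\le m\}.$$
Given $y_t\in K'$, put $g=r_t/\langle r_t,y_t\rangle\in[0,dT]^d$. Let $j(i)$ be the least $j\ge0$ with $g_i\le2^j$, and define the linear function
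$$\Phi_t(v)=\sum_i2^{-j(i)}g_i\,v_{i,j(i)} .$$
On $\mathcal P$ it satisfies $0\le\Phi_t(v)\le\min(\langle g,u\rangle,Cd)$.

For a comparator $u\in K'$, let $v^*_{ij}=\min(2^ju_i,C)$. If $2^{j(i)}u_i\le C$ for every $i$, then $\Phi_t(v^*)=\langle g,u\rangle$. Otherwise some $i$ has $v^*_{i,j(i)}=C$ and $j(i)\ge1$. In that case $2^{-j(i)}g_i>1/2$, so $\Phi_t(v^*)\ge C/2$. Since $\langle g,u\rangle\le dT$, inequalities (a) and (b) give in both cases
$$h(\Phi_t(v^*))\ge\log\langle g,u\rangle=f_t(y_t)-f_t(u).\tag{8}$$

**The layer.** Apply Lemma 3 on $\mathcal P$, with $\epsilon_0=\epsilon/J$, to the quadratic losses $-h(\Phi_t(v))$. For fixed $y$, the loss in round $t$ depends only on record $t$. When the forecaster returns $(u_t,v_t)$, output $x_t=(1-\alpha)y_t+\alpha u_t\in K'$. By (c),
$$f_t(y_t)-f_t(x_t)=\log\big(1+\alpha(\langle g,u_t\rangle-1)\big)\ge\log\big(1+\alpha(\Phi_t(v_t)-1)\big)\ge\alpha h(\Phi_t(v_t)).$$
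Together with (8) this gives (1), with $R$ equal to the regret bound for the quadratic losses.

It remains to rescale. The polytope lies in a ball of radius $2C\sqrt{d(m+1)}$ in dimension $d(m+2)$, and the coefficient vector of $\Phi_t$ has norm at most $\sqrt d$. After both are normalized, Lemma 3 applies with $\mu=\Gamma=4Cd(m+1)=\tilde O(d)$. Since $J=\tilde O(d)$, we obtain $R=\tilde O(d^2+d^2J/\epsilon)=\tilde O(d^3/\epsilon)$. Lemma 2, started from the uniform portfolio with $M=\log d$, completes the proof. $\Box$
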